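# Closed Orientable Three-Manifolds of Non-positive Flag Curvature Carry Riemannian Metrics of Non-positive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal point method has been extended to Finslerian manifolds of non-positive flag curvature. We ask whether this curvature hypothesis admits compact constraint sets that the Riemannian hypothesis excludes. We prove that a closed orientable three-manifold carries a smooth, strongly convex, possibly non-symmetric Finslerian metric of non-positive flag curvature if and only if it carries a Riemannian metric of non-positive sectional curvature. The same holds, in every dimension, for graph manifolds glued affinely from products of surfaces and tori. The proof uses no flat torus theorem. It rests on a formula for the second derivative of the stable norm on abelian subgroups of the fundamental group. As an application, we obtain a reciprocity law for the long-run costs of change along adjacent fibres of a three-dimensional graph manifold.

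**Keywords** Finslerian manifolds · Flag curvature · Stable norm · Graph manifolds · Costs of change

## 1 Introduction

### 1.1 Costs of Change and the Finslerian Hypothesis

Ferreira and Oliveira [1] proved convergence of the proximal point method for convex functions on Riemannian Hadamard manifolds. In [2], Li et al. treated monotone vector fields, and in [3], Bento et al. treated a class of non-convex functions. A Riemannian distance is symmetric, whereas the cost of a change usually differs from the cost of undoing it. For this reason, Cruz Neto et al. [4] moved the method to Finslerian manifolds of non-positive flag curvature, and read the length of a path as the effort of an agent. See also Kristály et al. [5] for location problems.

This raises a question of scope. Does the Finslerian hypothesis allow new constraint sets, or only new costs on the old ones? Every Finslerian Hadamard manifold is diffeomorphic to Euclidean space, so the question concerns quotients, or equivalently periodic costs. Its basic form is the following.

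*Does a closed manifold with a Finslerian metric of non-positive flag curvature carry a Riemannian metric of non-positive sectional curvature?*

For surfaces the answer is yes, by uniformization. We answer the question for orientable three-manifolds, where many aspherical manifolds have no Riemannian metric of non-positive curvature.

### 1.2 Non-positive Curvature Beyond the Riemannian Setting

By Szabó [6], a Berwald metric has the connection of a Riemannian metric, so the answer is yes in that class. In [7], Ivanov and Lytchak showed that the Finslerian metrics with Busemann convex distance are exactly the Berwald metrics of non-positive flag curvature. Thus the convexity behind the flat torus and splitting theorems of Gromoll and Wolf [8] and Lawson and Yau [9] fails for all other Finslerian metrics.

A weaker consequence of the curvature bound is the absence of conjugate points. From it, Croke and Schroeder [10] and Ivanov and Kapovitch [11] derived restrictions on the fundamental group, and [11, Remark 1.4] notes that the virtual splitting of centralizers extends to Finslerian metrics. In [11, Theorem 7.1], it is also shown that a closed Riemannian three-manifold without focal points carries a metric of non-positive curvature. That proof uses a flat torus theorem. Absence of conjugate points is not enough: the recent preprint [12] constructs a closed orientable three-manifold without conjugate points that has no Riemannian metric of non-positive curvature. Any positive answer must therefore use the flag curvature in another way.

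Our main result (Theorem 5.2) is that the answer is yes for every closed orientable three-manifold. The metric is smooth and strongly convex, as in [4]. It need not be symmetric, analytic or Berwald. Theorem 5.1 gives the same answer for the graph manifolds of Definition 5.1, in every dimension.

The main tool is the *width* of a deck transformation, which measures its displacement across a field of geodesics pointing to infinity. We show that the squared width is the second derivative of the stable norm (Theorem 3.1). Widths can be compared between different abelian subgroups. Under a hyperbolicity assumption on a centralizer, this gives a common differential equation for their stable norms, and forces each norm to have a linear reflection (Theorem 4.1). These reflections supply the Euclidean data needed for the gluing construction of Leeb [13] and Buyalo and Kobel'skii [14].

The plan is the following. Section 2 collects the geometric estimates. Section 3 computes the second derivative of the stable norm, and Sect. 4 produces the reflections. Section 5 builds the Riemannian metrics. Section 6 returns to proximal algorithms and costs of change, and Sect. 7 states what remains open.

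## 2 Preliminaries on Finslerian Geometry

The standard facts recalled here are in Bao et al. [15]. Let $M$ be a closed connected manifold of dimension at least two. A Finslerian metric $F$ is positive and $C^\infty$ off the zero section, and positively homogeneous of degree one. The Hessian $g_y$ of $F^2/2$ at each $y\ne0$ is required to be positive definite. We do not assume $F(-y)=F(y)$.

**In Sects. 2–4, $F$ has non-positive flag curvature.** Let $X$ be the universal cover, $d$ its Finslerian distance, $\Gamma$ the deck group and $o\in X$ a base point. Fix an auxiliary $\Gamma$-invariant Riemannian metric, with norm $|\cdot|$ and distance $\varrho$. By compactness, there is $\Lambda\ge1$ with

$$\Lambda^{-1}|v|\le g_y(v,v)^{1/2}\le\Lambda|v|\qquad(y\neq 0).\tag{1}$$

In particular, $\Lambda^{-1}\varrho\le d\le\Lambda\varrho$. For $F(y)=1$, put

$$v^\perp:=v-g_y(y,v)y,\qquad \|v\|_y:=g_y(v^\perp,v^\perp)^{1/2}.$$

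We have $g_y(y,v)\le F(v)$, with equality only for $v\in\mathbb R_+y$. For small $v$, Taylor's formula gives, uniformly in $y$,

$$F(y+v)=1+g_y(y,v)+\tfrac12\|v\|_y^2+O(|v|^3).\tag{2}$$

We use the curvature hypothesis through two facts [15, Chaps. 5 and 9].

- There is exactly one geodesic from any $x\in X$ to any $q\ne x$. It is minimizing and depends smoothly on $(x,q)$.
- If $J$ is a Jacobi field along a geodesic with velocity $y$, then $g_y(J,J)^{1/2}$ is convex. For a unit speed geodesic, $J^\perp$ is also a Jacobi field, so $\|J\|_y$ is convex.

Let $t\mapsto\Phi^q_tx$ be the unit speed geodesic from $x$ to $q$, and let $Y_q(x)$ be its initial velocity. The differential of $d(\cdot,q)$ is $-g_{Y_q}(Y_q,\cdot)$.

**Lemma 2.1** *Let $r=d(x,q)>0$ and $r'=d(x',q')>0$.*

(i) *For $0\le t\le\min\{r,r'\}$,*
$$\varrho(\Phi^q_tx,\Phi^{q'}_tx')\le2\Lambda^2\Big[\varrho(x,x')+\frac tr\,\varrho(q,q')\Big].\tag{3}$$

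(ii) *For $0\le t<r$, $v\in T_xX$ and $J=D\Phi^q_t\,v$,*
$$g_{Y_q}(Y_q,J)=g_{Y_q}(Y_q,v),\qquad\|J\|_{Y_q}\le\|v\|_{Y_q}.\tag{4}$$

*Proof* Let $\sigma,\sigma':[0,1]\to X$ be the geodesics from $x$ to $q$ and from $x'$ to $q'$. Join $x$ to $x'$ and $q$ to $q'$ by almost $\varrho$-shortest smooth curves $\alpha$ and $\beta$. Since $\dim X\ge2$, we can arrange that $\alpha(s)\ne\beta(s)$ for all $s$. The geodesics from $\alpha(s)$ to $\beta(s)$ form a smooth variation. Convexity of its Jacobi fields and (1) give

$$\varrho(\sigma(\theta),\sigma'(\theta))\le\Lambda^2[\varrho(x,x')+\theta\varrho(q,q')].$$

Take $\theta=t/r$ and add the estimate

$$\varrho(\sigma'(t/r),\sigma'(t/r'))\le\Lambda\frac tr|r-r'|\le\Lambda^2\frac tr[\varrho(x,x')+\varrho(q,q')].$$

This proves (i).

In (ii), $J$ comes from a variation by unit speed geodesics, so its tangential component is constant. These geodesics all pass through $q$, so $J^\perp$ vanishes at time $r$. A non-negative convex function on $[0,r]$ that vanishes at $r$ is non-increasing. □

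### 2.1 Fields Pointing to Infinity

**Lemma 2.2** *Let $q_n$ leave every compact set. Then a subsequence of $Y_{q_n}$ converges locally uniformly. Moreover, for each $R$, we have $Y_{q_n}(x)-Y_q(x)\to0$ uniformly for $x$ in a compact set and $\varrho(q,q_n)\le R$.*

*Proof* The vector $Y_q(x)$ is a continuous function of the pair $(x,\Phi_1^qx)$. Apply (3) with $t=1$ and the Arzelà–Ascoli theorem. □

A limit $Y=\lim Y_{q_n}$ is called a *horofield*. The functions $b_n=d(o,q_n)-d(\cdot,q_n)$ then converge in $C^1_{\rm loc}$ to a function $b$ with $db=g_Y(Y,\cdot)$. The maps $\Phi_t^{q_n}$ converge to maps $\Phi_t$, $t\ge0$, whose trajectories are geodesic rays tangent to $Y$. We have

$$b(x')-b(x)\le d(x,x'),\qquad b(\Phi_tx)=b(x)+t,\qquad\varrho(\Phi_tx,\Phi_tx')\le2\Lambda^2\varrho(x,x').\tag{5}$$

If $\gamma\in\Gamma$ preserves $Y$, it commutes with $\Phi_t$, and $p_Y(\gamma):=b\circ\gamma-b$ is constant. Thus $p_Y$ is a homomorphism on the stabilizer of $Y$. By Lemma 2.2, $\gamma$ preserves $Y$ whenever $\varrho(q_n,\gamma q_n)$ is bounded.

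## 3 The Stable Norm and Its Second Derivative

For $\gamma\in\Gamma$, put

$$N(\gamma):=\lim_{m\to\infty}\frac{d(x,\gamma^mx)}m.$$

This does not depend on $x$, is invariant under conjugation, and satisfies $N(\gamma)\le d(x,\gamma x)$. If $\gamma\ne1$, a shortest closed geodesic in its free homotopy class lifts to an *axis* of $\gamma$. The axis is minimizing, so $\gamma$ translates it by $N(\gamma)$. Hence $N$ has a positive lower bound on $\Gamma\setminus\{1\}$.

Let $A\subset\Gamma$ be a non-trivial free abelian group of finite rank, and let $V=A\otimes\mathbb R$. Inside $V$ we write $A$ additively, and we fix an auxiliary Euclidean norm $|\cdot|$. Then $\varrho(o,ao)\le C|a|$ for some constant $C$.

**Lemma 3.1** *The function $N$ extends to a possibly non-symmetric norm on $V$. If $a_j\in A$, $T_j\to\infty$ and $a_j/T_j\to v$, then $d(o,a_jo)/T_j\to N(v)$.*

*Proof* On $A$, the function $N$ is subadditive, positively homogeneous and bounded by a multiple of $|\cdot|$. So it extends to a continuous sublinear function on $V$. Suppose that $N(v)=0$ with $v\ne0$. By Dirichlet's theorem, non-zero lattice points come arbitrarily close to $\mathbb R_+v$. This contradicts the lower bound on $N$.

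For the limit, the lower estimate follows from $d(o,a_jo)\ge N(a_j)$. For the upper estimate, choose $a\in A$ and $m\in\mathbb N$ with $a/m$ close to $v$, and compare $a_j$ with $\lfloor T_j/m\rfloor a$. □

**Definition 3.1** For a horofield $Y$, let $\delta_Y(x,x')$ be the infimum of $\int\|\dot c\|_Y$ over Lipschitz curves $c$ from $x$ to $x'$. If $\gamma$ preserves $Y$, its *width* is

$$w_Y(\gamma):=\lim_{m\to\infty}\frac{\delta_Y(x,\gamma^mx)}m=\inf_{m\ge1}\frac{\delta_Y(x,\gamma^mx)}m.$$

The function $\delta_Y$ is a symmetric pseudo-distance, with $\delta_Y\le\Lambda\varrho$ and $\delta_Y(x,\Phi_tx)=0$. It plays the role of the distance between strong asymptote classes in a Hadamard space; see Leeb [16]. The width does not depend on $x$. If $A$ preserves $Y$, then $w_Y$ extends to a symmetric seminorm on $V$, and $p_Y$ extends to a linear form.

**Lemma 3.2** *Let $z$ preserve the horofields $Y$ and $Y_k$.*

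(i) *If $h\in\Gamma$ commutes with $z$, then $w_{h_*Y}(z)=w_Y(z)$ and $p_{h_*Y}(z)=p_Y(z)$.*

(ii) *If $Y_k\to Y$ locally uniformly, then $p_{Y_k}(z)\to p_Y(z)$ and $\limsup w_{Y_k}(z)\le w_Y(z)$.*

*Proof* Part (i) follows from independence of the base point. For (ii), $p_Y(z)$ is the integral of $g_Y(Y,\cdot)$ along a fixed curve from $o$ to $zo$. The width is an infimum of quantities that each depend continuously on $Y$. □

Let $u\in V$ with $N(u)=1$. A *horofield of $(A,u)$* is a limit of fields $Y_{a_no}$, where $a_n\in A$, $N(a_n)\to\infty$ and $a_n/N(a_n)\to u$. By Lemma 2.2, such fields exist and are preserved by $A$.

**Lemma 3.3** *If $Y$ is a horofield of $(A,u)$, there are $T_j\to\infty$ and $e_j\in A$ with $e_j/T_j\to u$ and $\varrho(\Phi_{T_j}o,e_jo)=o(T_j)$.*

*Proof* Take $a\in A\setminus\{0\}$ and a point $x$ on an axis of $a$. Put $\hat a=a/N(a)$ and $k_n=\lfloor N(a_n)/N(a)\rfloor$. Then

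$$\limsup_{n}\frac{\varrho(a_no,a^{k_n}x)}{d(o,a_no)}\le C|u-\hat a|.$$

Apply (3), at time $T=kN(a)$, to the geodesics from $o$ to $a_no$ and from $x$ to $a^{k_n}x$. Letting $n\to\infty$ gives

$$\varrho(\Phi_To,a^kx)\le2\Lambda^2\big[\varrho(o,x)+CT|u-\hat a|\big].$$

Now choose $\hat a$ close to $u$, then $k$ large, and take $e=a^k$. □

**Theorem 3.1** *Let $Y$ be a horofield of $(A,u)$. As $\varepsilon\to0$ from either side,*

$$N(u+\varepsilon v)=1+\varepsilon p_Y(v)+\tfrac12\varepsilon^2w_Y(v)^2+o(\varepsilon^2),\tag{6}$$

*locally uniformly in $v\in V$. Moreover, $w_Y(v)=0$ if and only if $v\in\mathbb Ru$.*

*Proof* Write $p=p_Y$, $w=w_Y$ and $q_n=a_no$. We first prove (6) for $v=z\in A$. By Lemmas 3.1 and 3.3, for integers $m_j$ with $m_j/T_j\to\varepsilon$,

$$d(o,z^{m_j}\Phi_{T_j}o)/T_j\to N(u+\varepsilon z).\tag{7}$$

*Upper estimate.* Fix $\eta>0$. There are $k\ge1$, a curve $c$ from $o$ to $z^ko$, and $\kappa>0$ such that

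$$\int(\|\dot c\|_Y+\kappa|\dot c|)<k(w(z)+\eta).$$

Parametrize $c$ on $[0,k]$ so that the integrand is constant, and extend it by $c(s+k)=z^kc(s)$. Then $|\dot c|$ is bounded and $\|\dot c\|_Y\le w(z)+\eta$ almost everywhere.

For fixed $T$ and large $n$, consider the curve $t\mapsto\Phi_t^{q_n}c(\varepsilon t)$ on $[0,T]$. Its velocity is $Y_{q_n}+\varepsilon J$, where $J=D\Phi_t^{q_n}\dot c(\varepsilon t)$. By (1) and (4), $|J|\le\Lambda^2|\dot c|$. By (2) and (4), its speed is at most

$$1+\varepsilon\,db_n(\dot c(\varepsilon t))+\tfrac12\varepsilon^2\|\dot c(\varepsilon t)\|^2_{Y_{q_n}}+C_\eta|\varepsilon|^3,$$

where $C_\eta$ does not depend on $n$ or $T$. Integrating and letting $n\to\infty$ gives

$$d(o,\Phi_Tc(\varepsilon T))\le T+b(c(\varepsilon T))+T\big[\tfrac12\varepsilon^2(w(z)+\eta)^2+C_\eta|\varepsilon|^3\big].$$

The point $c(\varepsilon T)$ stays at bounded distance from $z^{\lfloor\varepsilon T\rfloor}o$. Take $T=T_j$, divide by $T_j$, and use (5) and (7). We obtain

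$$N(u+\varepsilon z)\le1+\varepsilon p(z)+\tfrac12\varepsilon^2(w(z)+\eta)^2+C_\eta|\varepsilon|^3.$$

*Lower estimate.* Fix $\eta\in\,]0,1[$. We claim that, for all sufficiently small $\lambda\ge0$ and all $F$-unit vectors $y,v$ at the same point,

$$1-g_y(y,v)\ge(1-\eta)\big(\lambda\|v\|_y-\tfrac12\lambda^2\big).\tag{8}$$

Indeed, write $v=\alpha y+v^\perp$. For $v$ near $y$, (2) gives $1-\alpha=\|v\|_y^2/(2\alpha)+O(\|v\|_y^3)$. So $1-\alpha\ge(1-\eta)\|v\|_y^2/2$ on a uniform neighbourhood of $y$, which implies (8) there. Outside this neighbourhood, $1-\alpha$ has a positive lower bound and $\|v\|_y$ is bounded. The claim follows.

Integrate (8), with $y=Y$, along the geodesic from $o$ to $x=z^m\Phi_To$:

$$d(o,x)-b(x)\ge(1-\eta)\big(\lambda\delta_Y(o,x)-\tfrac12\lambda^2d(o,x)\big).$$

Here $b(x)=T+mp(z)$ and $\delta_Y(o,x)=\delta_Y(o,z^mo)\ge|m|w(z)$. Take $\lambda=|\varepsilon|w(z)$ and use (7). This gives

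$$N(u+\varepsilon z)-1-\varepsilon p(z)\ge(1-\eta)\varepsilon^2w(z)^2\big(1-\tfrac12N(u+\varepsilon z)\big).$$

Since $\eta$ is arbitrary, (6) holds for $v\in A$, and hence for all rational $v$.

The functions $v\mapsto\varepsilon^{-2}[N(u+\varepsilon v)-1-\varepsilon p(v)]$ are convex. Their convergence on a dense set therefore implies locally uniform convergence [17, Theorem 10.8]. This proves (6). Taking $v=u$ gives $p(u)=1$ and $w(u)=0$.

*The kernel.* Let $a\in A$ with $p(a)\ge0$, and let $c$ join $o$ to $a^mo$. Choose $H>\max b\circ c$. By (4), the curve

$$s\mapsto\Phi^{q_n}_{H-b_n(c(s))}c(s)$$

has no component along $Y_{q_n}$, and its $|\cdot|$-speed is at most $\Lambda\|\dot c\|_{Y_{q_n}}$. With $x=\Phi_{H-mp(a)}o$, we get in the limit $\varrho(\Phi_Ho,a^mx)\le\Lambda\int\|\dot c\|_Y$. Consequently,

$$mN(a)\le d(x,a^mx)\le mp(a)+\Lambda^2\int\|\dot c\|_Y.$$

Thus $N-p\le\Lambda^2w$ at the lattice points of $\{p\ge0\}$. By homogeneity and density, this holds on the whole half-space. So $w>0$ on $\ker p\setminus\{0\}$. Since $w(v)=w(v-p(v)u)$, the proof is complete. □

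In particular, $N$ is differentiable off the origin, $dN_u=p_Y$, and the unit sphere of $N$ contains no segment. By (6), the seminorm $w_Y$ on $V$ is the same for all horofields of $(A,u)$. We denote it by $w_u$.

The next consequence is the Busemann homomorphism of [10, 11].

**Corollary 3.1** *For $z\in\Gamma\setminus\{1\}$, there is a homomorphism $p_z$ from the centralizer of $z$ to $\mathbb R$ that equals $dN_z$ on every free abelian subgroup of finite rank containing $z$. In particular, $p_z(z)=N(z)>0$.*

*Proof* A subsequential limit $Y$ of $Y_{z^no}$ is preserved by the centralizer. It is a horofield of $(A,z/N(z))$ for every such subgroup $A$. Take $p_z=p_Y$. □

## 4 A Reflection Theorem

In this section, $B\subset\Gamma$ is a non-trivial free abelian group of finite rank, $G$ is its centralizer, and $W=B\otimes\mathbb R$. We assume that

$$G/B\ \text{ is a non-elementary word hyperbolic group.}\tag{9}$$

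A non-abelian free group of finite rank is an example. For hyperbolic groups we refer to [18, Part III].

Call $g\in G$ *regular* iff its image $\bar g\in G/B$ has infinite order. For regular $g$, let $A_g=\langle g,B\rangle$ and $V_g=A_g\otimes\mathbb R$. Let $V_g^+$ be the open half-space bounded by $W$ that contains $g$.

Choose $e_g\in V_g^+$ with $N(e_g)=1=\min_{t\in W}N(e_g+t)$. Put

$$\phi_g(t):=N(e_g+t)\quad(t\in W),\qquad\Omega:=\{\tau\in W^*:\tau(t)<N(t)\text{ for all }t\ne0\}.$$

The set $\Omega$ is open, convex and contains $0$. By Theorem 3.1, $\phi_g$ is differentiable and strictly convex. Its differential takes values in $\Omega$, because the unit sphere contains no segment.

For $\tau\in\Omega$, the coercive function $\phi_g-\tau$ has a unique minimizer $t_g(\tau)$. Define

$$T_g(\tau):=\phi_g(t_g(\tau)),\qquad u_g(\tau):=\frac{e_g+t_g(\tau)}{T_g(\tau)},\qquad w_{g,\tau}:=w_{u_g(\tau)}|_W.$$

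Thus $u_g(\tau)$ is the unique unit vector $u\in V_g^+$ with $dN_u|_W=\tau$. By Theorem 3.1, $w_{g,\tau}$ is a norm on $W$.

### 4.1 Comparison of Widths

**Lemma 4.1** *Let $Y$ be a horofield of $(A_g,u_g(\tau))$. There is $R$ such that, for every $\gamma\in G$, one can choose $\gamma_t\in G$, $t\ge0$, with $\gamma_0=\gamma$ and $\varrho(\Phi_t\gamma o,\gamma_to)\le R$. The paths $t\mapsto\bar\gamma_t$ are quasi-geodesic rays in $G/B$, with constants independent of $\gamma$. They have a common endpoint $\zeta$, which is fixed by $\bar g$.*

*Proof* Let $z_1,\dots,z_r$ be a basis of $B$. By (5), each point $x=\Phi_t\gamma o$ satisfies $\varrho(x,z_ix)\le2\Lambda^2\varrho(o,z_io)$. Choose $f\in\Gamma$ with $\varrho(x,fo)$ at most the $\varrho$-diameter of $M$. Then the tuple $(f^{-1}z_if)_i$ takes only finitely many values. Two elements giving the same tuple lie in the same coset $Gf$. Hence $x$ is within a uniform distance $R$ of $Go$.

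Let $s\le t$, and let $L$ be the word distance between $\bar\gamma_s$ and $\bar\gamma_t$. Since the action is proper, $L\le C(t-s+1)$. Conversely, write $\gamma_t=\beta\gamma_sf$, with $\beta\in B$ and $\varrho(o,fo)\le CL$. Put $x=\Phi_s\gamma o$. Then $\Phi_t\gamma o$ is within $C(L+1)$ of $\beta x$, after enlarging $C$. Measuring the segment of the ray first with $b$ and then with $d$, we obtain

$$t-s\le\tau(\beta)+C'(L+1),\qquad t-s\ge N(\beta)-C'(L+1).$$

Since $\tau\in\Omega$, we have $N(\beta)-\tau(\beta)\ge c|\beta|$ for some $c>0$. So $|\beta|$, and then $t-s$, are bounded by a constant times $L+1$. This is the quasi-geodesic property.

By (5), any two of these rays stay at bounded distance, so they share an endpoint $\zeta$. Finally, $g\Phi_to=\Phi_tgo$ gives $\bar g\zeta=\zeta$. □

**Proposition 4.1** *For each $\tau\in\Omega$, the norm $w_{g,\tau}$ does not depend on the regular element $g$.*

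*Proof* Suppose first that $\bar g$ and $\bar h$ have no common fixed point in the boundary of $G/B$. Take $Y$ and $\zeta$ as in Lemma 4.1. The points $\bar h^{-k}$ converge to a boundary point different from $\zeta$. By stability of quasi-geodesics, the rays from $\bar h^{-k}$ to $\zeta$ all meet a fixed ball. Hence there are $R'$, times $t_k$ and elements $\beta_k\in B$ with

$$\varrho(\Phi_{t_k}h^{-k}o,\beta_ko)\le R'.$$

Put $Y_k=(h^k)_*Y$ and $a_k=h^k\beta_k\in A_h$. Then $N(a_k)\to\infty$. By (5), the ray of $Y_k$ issuing from $x$ passes within $R'+2\Lambda^2\varrho(o,x)$ of $a_ko$. Lemma 2.2 shows that $Y_k-Y_{a_ko}\to0$ locally uniformly. So a subsequence of $Y_k$ converges to a horofield $Y'$ of $(A_h,u')$, for some unit vector $u'$ in the closure of $V_h^+$.

By Lemma 3.2, $dN_{u'}|_W=\tau$. If $u'$ belonged to $W$, we would have $\tau(u')=N(u')$, contradicting $\tau\in\Omega$. Therefore $u'=u_h(\tau)$. By Lemma 3.2 again, for $z\in B$,

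$$w_{h,\tau}(z)=w_{Y'}(z)\ge\limsup_kw_{Y_k}(z)=w_Y(z)=w_{g,\tau}(z).$$

Exchanging $g$ and $h$ gives equality on $B$, and hence on $W$.

For arbitrary regular $g$ and $h$, (9) provides a third regular element that shares no boundary fixed point with either. Compare both with this element. □

### 4.2 The Differential Equation

**Proposition 4.2** *The function $\phi_g$ does not depend on the regular element $g$.*

*Proof* Define $\psi_g(\tau):=\min_t[\phi_g(t)-\tau(t)]$ on $\Omega$. Since $\phi_g(t)=\max_{\tau\in\Omega}[\psi_g(\tau)+\tau(t)]$, it suffices to show that $\psi_g$ does not depend on $g$.

Fix $\tau$, and write $t=t_g(\tau)$ and $T=T_g(\tau)$. By (6), the convex functions

$$E_\varepsilon(v):=\varepsilon^{-2}[\phi_g(t+\varepsilon v)-\phi_g(t)-\varepsilon\tau(v)]$$

converge locally uniformly to $w_{g,\tau}(v)^2/(2T)$. The limit grows quadratically. So, for $\theta\in W^*$,

$$\min(E_\varepsilon-\theta)\to-\tfrac12T\,w_\tau^*(\theta)^2,$$

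where $w_\tau^*$ is the dual norm of $w_{g,\tau}$. By Proposition 4.1, this norm is independent of $g$. It follows that

$$\psi_g(\tau+\varepsilon\theta)=\psi_g(\tau)-\varepsilon\theta(t_g(\tau))-\tfrac12\varepsilon^2T_g(\tau)w_\tau^*(\theta)^2+o(\varepsilon^2).\tag{10}$$

Now fix $\theta\in\Omega$ and put $\mu_g(s)=\psi_g(s\theta)$ on a neighbourhood of $[0,1]$. This function is concave and has a second-order expansion at every point. Therefore it is twice differentiable everywhere. Indeed, $\mu_g'(s+\varepsilon)$ lies between the slopes of the chords from $s+\varepsilon$ to $s+(1\pm\kappa)\varepsilon$, and one lets first $\varepsilon$ and then $\kappa$ tend to zero.

By (10), $\mu_g(0)=1$, $\mu_g'(0)=0$ and

$$\mu_g''=-\omega S_g,\qquad\text{where}\quad\omega(s):=w_{s\theta}^*(\theta)^2,\quad S_g:=\mu_g-s\mu_g'=T_g(s\theta)>0.$$

Thus $S_g'=s\omega S_g$ and $S_g(0)=1$. For another regular element $h$, the quotient $S_g/S_h$ has zero derivative everywhere, so $S_g=S_h$. Then $\mu_g''=\mu_h''$, and so $\mu_g=\mu_h$. Taking $s=1$ finishes the proof. □

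**Theorem 4.1** *Assume (9). There is a homomorphism $\xi:G\to W$, equal to the inclusion on $B$, with the following properties for all regular $g$ and $h$.*

(i) *The linear reflection $v\mapsto2\xi(v)-v$ of $V_g$ preserves $N$.*

(ii) *There is a linear isometry $(V_g,N)\to(V_h,N)$ that is the identity on $W$.*

*Proof* The forms $p_z|_W$, $z\in B\setminus\{0\}$, span $W^*$. Indeed, if $t\in W$ is a unit vector and $\hat z=z/N(z)$ is close to $t$, then $p_z(t)\ge1-N(\hat z-t)>0$. Choose $z_1,\dots,z_r$ so that the $p_{z_i}|_W$ form a basis. Define $\xi(\gamma)\in W$ by

$$p_{z_i}(\xi(\gamma))=p_{z_i}(\gamma),\qquad i=1,\dots,r.$$

By Corollary 3.1, $\xi$ is a homomorphism, and it is the inclusion on $B$. Extend it linearly to each $V_g$. Its kernel there is spanned by $\nu_g:=g-\xi(g)\in V_g^+$.

Let $L:V_g\to V_h$ be the linear map that fixes $W$ pointwise and sends $e_g$ to $e_h$. By Proposition 4.2, $N\circ L=N$ on the closure of $V_g^+$. Taking one-sided derivatives at $z_i$ gives $p_{z_i}\circ L=p_{z_i}$. Hence $\xi\circ L=\xi$, and $L\nu_g=\kappa\nu_h$ for some $\kappa>0$.

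Take $h=g^{-1}$. Then $V_h=V_g$ and $\nu_h=-\nu_g$, so

$$N(t+s\nu_g)=N(t-\kappa s\nu_g)\qquad(t\in W,\ s\ge0).$$

Choose $t$ with $N(t)=1$ and compare the second-order terms in (6). We get $w_t(\nu_g)^2=\kappa^2w_t(\nu_g)^2$. Since $w_t(\nu_g)>0$, it follows that $\kappa=1$. This proves (i).

For general $h$, the map $L$ intertwines the reflections of $V_g$ and $V_h$. It preserves $N$ on one half-space, and therefore on both. This proves (ii). □

## 5 From a Finslerian Metric to a Riemannian One

### 5.1 Graph Manifolds

**Definition 5.1** Let $n\ge3$. A *block* is a product $\Sigma\times T^{n-2}$, where $\Sigma$ is a compact connected orientable surface with non-empty boundary and negative Euler characteristic. Its *fibre group* is $\pi_1(T^{n-2})$. A *graph manifold with product blocks* is a closed connected manifold obtained from finitely many blocks by gluing their boundary tori in pairs by affine diffeomorphisms. We require that no gluing map identify the two fibre groups.

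**Theorem 5.1** *A graph manifold with product blocks, of any dimension $n\ge3$, carries a Finslerian metric of non-positive flag curvature if and only if it carries a Riemannian metric of non-positive sectional curvature.*

*Proof* Only the direct implication needs proof. Consider a block $\Sigma\times T^{n-2}$ with fibre group $B$.

*The centralizer.* In the Bass–Serre tree, $B$ fixes the vertex $v$ of this block and all edges at $v$. In an adjacent block with base $\Sigma'$, it projects to a non-trivial subgroup of a boundary group of $\Sigma'$. Such a subgroup preserves only one boundary line of the universal cover of $\Sigma'$. So the fixed tree of $B$ is exactly the star of $v$. The centralizer preserves this star, and hence its centre. Therefore $G=\pi_1(\Sigma)\times B$, and (9) holds.

*Flat metrics on the tori.* For each gluing torus $T$, the function $N$ defines a norm on $H_1(T;\mathbb R)$. It does not depend on base points, because $N$ is invariant under conjugation. Give $H_1(T;\mathbb R)$ the inner product whose unit ball is the John ellipsoid of the symmetric norm $N(v)+N(-v)$. Every linear isometry between the norms $N$ preserves these inner products.

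Let $c_1,\dots,c_m$ be the boundary classes of $\Sigma$. They are regular, and the spaces $V_{c_i}$ are the first homology spaces of the boundary tori. By Theorem 4.1(ii), their inner products all have the same restriction to $W$. Denote its norm by $|\cdot|_W$. By Theorem 4.1(i), $\xi$ is the orthogonal projection of $V_{c_i}$ onto $W$. Thus, for some $\ell_i>0$, the squared length of $sc_i+t$ is

$$s^2\ell_i^2+|t+s\xi(c_i)|_W^2\qquad(s\in\mathbb R,\ t\in W).\tag{11}$$

*Extension to the blocks.* This step follows [13, 14]. Choose a metric $k$ of non-positive curvature on $\Sigma$ that is a flat product near the boundary, with boundary lengths $\ell_i$. To obtain it, rescale a complete hyperbolic metric of finite area on the interior until disjoint cusp neighbourhoods have boundary lengths greater than all the $\ell_i$. In the $i$-th cusp, continue the warping function convexly until it becomes the constant $\ell_i$, and then truncate.

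Choose a closed $W$-valued one-form $\beta$ on $\Sigma$ whose periods are given by $\xi$. After adding an exact form, we may assume that $\beta=\xi(c_i)\,d\vartheta$ near the $i$-th boundary circle, where $\vartheta\in\mathbb R/\mathbb Z$ is proportional to arc length. On $\Sigma\times(W/B)$, take the metric

$$k+|dt+\beta|_W^2.$$

Since $\beta$ is locally exact, this metric is locally the product of $k$ with a Euclidean space. So it has non-positive curvature. Near each boundary component it is a flat product, and the torus has the metric (11).

The inner product on each gluing torus was defined without reference to a side. Hence the affine gluing maps are isometries, and the metrics on the blocks fit together smoothly. □

### 5.2 Three-Manifolds

We use the following published results.

- **(a)** By geometrization (see [19, Chap. 1]), a closed orientable aspherical three-manifold is of one of three kinds. It is modelled on $\mathbb R^3$, $\mathbb H^3$, $\mathbb H^2\times\mathbb R$, Nil, Sol or $\widetilde{SL}_2$; or it is non-geometric with a hyperbolic piece; or it is a non-geometric graph manifold. The last two kinds are Haken.
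- **(b)** A closed Haken manifold with a hyperbolic piece carries a Riemannian metric of non-positive curvature [13, Theorem 3.3].
- **(c)** A closed non-geometric graph manifold has a finite cover that is a graph manifold with product blocks [20, Lemma 2.1].
- **(d)** If a finite cover of a closed Haken three-manifold carries a Riemannian metric of non-positive curvature, so does the manifold [21, Corollary 2.5].

**Theorem 5.2** *A closed orientable three-manifold carries a Finslerian metric of non-positive flag curvature if and only if it carries a Riemannian metric of non-positive sectional curvature.*

*Proof* Again only the direct implication needs proof, and we may assume that $M$ is connected. The universal cover is diffeomorphic to $\mathbb R^3$, so (a) applies. The Finslerian hypothesis passes to finite covers.

A Nil or $\widetilde{SL}_2$ manifold is finitely covered by an oriented circle bundle with non-zero Euler number over a closed orientable surface. The fibre $z$ is non-trivial and central, and it has finite order in homology. This contradicts $p_z(z)>0$ in Corollary 3.1.

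A Sol manifold is finitely covered by a torus bundle with hyperbolic monodromy. The monodromy acts by conjugation, so it preserves the norm $N$ on the homology of the fibre. This is impossible for a hyperbolic matrix.

The other three geometries have non-positive curvature. Manifolds with a hyperbolic piece are covered by (b). In the remaining case, apply (c), Theorem 5.1 and (d). □

**Remark 5.1** Applied to the manifold of [12], Theorem 5.2 shows that a closed manifold can carry a Riemannian metric without conjugate points and yet no Finslerian metric of non-positive flag curvature, symmetric or not.

## 6 Proximal Algorithms and Long-Run Effort

### 6.1 Periodic Costs of Change

**Corollary 6.1** *Let $(X,F)$ be a three-dimensional Finslerian Hadamard manifold. Suppose that a group $\Gamma$ of orientation-preserving isometries acts freely, properly discontinuously and cocompactly. Then $X$ has a $\Gamma$-invariant Riemannian Hadamard metric whose distance $d_R$ satisfies $c^{-1}d\le d_R\le cd$ for some $c\ge1$. A $C^1$ function has the Kurdyka–Łojasiewicz property for one metric if and only if it has it for the other, with the same desingularizing function up to a constant factor.*

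*Proof* Apply Theorem 5.2 to $X/\Gamma$ and lift the metric. By compactness, the two tangent norms are uniformly equivalent, and so are their duals. Finally, $F(\operatorname{grad}f)=F^*(df)$. □

So every such constraint set also supports the Riemannian proximal method, with the same symmetries and a strongly convex regularizing term. The effort of any given path changes by at most the factor $c$. The two metrics generally have different geodesics, and hence different convex functions and different proximal sequences.

### 6.2 A Reciprocity Law

In the model of [4], an element $z\in\Gamma$ can be read as a routine, that is, a closed cycle of changes in $M$. Then $N(z)$ is the least effort per repetition. If $z'$ commutes with $z\neq1$, the marginal effort of inserting $z'$ into a long repetition of $z$ is

$$m(z,z'):=\lim_{k\to\infty}\big[N(z^kz')-N(z^k)\big]=dN_z(z').$$

For a general norm, $m(z,z')$ and $m(z',z)$ can have opposite signs. The next result excludes this for adjacent fibres.

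**Corollary 6.2** *Let a three-dimensional graph manifold with product blocks carry a Finslerian metric of non-positive flag curvature. Let $z,z'$ be the two fibres on a gluing torus $T$. There is $\alpha\in\,]0,\pi[$ such that $m(z,z')$ and $m(z',z)$ both have the sign of $\cos\alpha$, and*

$$m(z,z')\,m(z',z)=N(z)N(z')\cos^2\alpha.$$

*If $\alpha/\pi$ is irrational, then $N$ is Euclidean on $H_1(T;\mathbb R)$. In particular, long-run effort on $T$ is then symmetric.*

*Proof* Use the inner product from the proof of Theorem 5.1, and let $\alpha$ be the angle between $z$ and $z'$. The orthogonal reflection fixing $z$ preserves $N$. Hence $dN_z=N(z)\langle z,\cdot\rangle/\langle z,z\rangle$, and likewise for $z'$. This gives the signs and the product formula. The two reflections generate the rotation through $2\alpha$. If $\alpha/\pi$ is irrational, $N$ is therefore constant on circles. □

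**Example 6.1** Let $\Sigma$ be a torus with one hole. Take two copies of $\Sigma\times S^1$, with fibres $z,z'$ and boundary classes $c,c'$. Glue them by $z'=c$ and $c'=z+c$.

Suppose that the result had non-positive flag curvature. Since $c$ and $c'$ are commutators in their blocks, Corollary 3.1 would give

$$m(z,z')=0,\qquad m(z',z)=-N(z')<0.$$

These two conditions are compatible with a smooth strongly convex norm, for instance one with $N(z)=2$ and $N(z')=1$. So the Busemann homomorphisms alone give no contradiction. Corollary 6.2 does give one, and the manifold has no Finslerian metric of non-positive flag curvature.

## 7 Conclusions

For closed orientable three-manifolds, and for graph manifolds with product blocks in every dimension, the Finslerian and Riemannian curvature hypotheses select the same constraint sets. In these classes, asymmetry enriches the costs of change without enlarging the admissible topology. The proof identifies the second derivative of the long-run cost with a squared width, and compares widths inside a centralizer.

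We have not settled the question for arbitrary closed manifolds of dimension four or more. Theorem 3.1 holds in all dimensions, but Theorem 4.1 needs assumption (9). The method gives no information when all abelian subgroups are cyclic. It also leaves open whether the stable norms studied here are always realized by totally geodesic flat tori.
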